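# Lower bounds for universal hypotheses in classification and regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning theory; Sample dependent hypothesis spaces; Universal hypothesis; Large margin classification; Sample error

**Abstract**

A learning algorithm whose hypothesis space varies with the sample is commonly analyzed inside a universal hypothesis, a fixed function class containing all of these spaces. We prove two lower bounds that hold for every choice of this class.

For halfspaces with a fixed margin $0<\gamma<1$ on the unit sphere of $\mathbb R^n$, with $n$ large, the classifiers that a consistent algorithm can output form a class of VC dimension at least $c_\gamma n/\log n$. This is optimal up to the logarithm and proves a conjecture of Alon, Hanneke, Holzman and Moran.

For least square regression with bounded outputs and each $p>2$, we construct a continuous kernel whose $\ell^1$ ball has uniform entropy $O(\varepsilon^{-p})$. In the worst case over distributions with regression function in this ball, the uniform sample error and the approximation error of every universal hypothesis add up to at least a constant times $m^{-1/p}$ for large sample sizes $m$. This exponent is exact, whereas a sample dependent hypothesis space attains $m^{-2/(2+p)}$.

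## 1. Introduction

Let $X$ be an input space, $Y\subset\mathbb R$ an output space, and $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ an independent sample from a distribution $\rho$ on $X\times Y$. For a loss function $\ell$, the expected and empirical risks are

$$\mathcal E(f)=\int \ell(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\ell(y_i,f(x_i)).$$

Many learning algorithms take the form

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_{\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\},\tag{1.1}$$

with a hypothesis space $\mathcal H_{\mathbf z}$, a penalty $\Omega_{\mathbf z}:\mathcal H_{\mathbf z}\to\mathbb R_+$ and a parameter $\lambda\ge0$. The scheme is *sample independent* if these three objects depend on $\mathbf z$ only through $m$.

Wu and Zhou [1] proposed to analyze (1.1) in a *universal hypothesis* $\mathcal H_0$, a class containing $\mathcal H_{\mathbf z}$ for all samples of all sizes. Their method underlies the error analysis of coefficient based regularization, see e.g. [2–4]. They left open how to choose $\mathcal H_0$ in general, and how much the estimate of the sample error suffers from its size. Two examples illustrate the question.

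**Example 1.** Let $X=S^{n-1}$ be the unit sphere of $\mathbb R^n$, $Y=\{\pm1\}$ and $K(t,x)=\langle t,x\rangle$. Say that $\rho$ has *margin* $\gamma$ if $y\langle w,x\rangle\ge\gamma$ almost surely for some unit vector $w$. The hard margin support vector machine searches the span of the functions $K(x_i,\cdot)$. Its expected misclassification error is $O(1/(\gamma^2m))$, whatever $n$ is [5]. Yet the classifiers it can produce form a class of VC dimension $n$.

**Example 2.** Let $K$ be a continuous kernel on a compact metric space, not necessarily positive semi-definite. For $\ell^1$ coefficient based regularization, the universal hypothesis chosen in [1] is the Banach space $\mathcal F_K$ of functions $\sum_j\alpha_jK(t_j,\cdot)$, normed by the infimum of $\sum_j|\alpha_j|$. Denote its unit ball by $B_K$. If $B_K$ has uniform entropy $O(\varepsilon^{-p})$ with $p>2$, uniform convergence gives the least square rate $m^{-1/p}$ for targets in $B_K$. Estimators built on sample dependent nets attain $m^{-2/(2+p)}$ [6].

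In both examples one may hope that another algorithm, with a better universal hypothesis, closes the gap. For regression with sup-norm entropy bounds this is what the method of sieves achieves [7]. The purpose of this paper is to show that neither gap can be closed in general.

Example 1 motivated the data dependent hierarchies of [8]. Alon, Hanneke, Holzman and Moran [9] conjectured that, for every algorithm learning large margin halfspaces, the set of possible outputs has VC dimension unbounded in $n$. They proved such a statement for a specially constructed partial concept class. For halfspaces, lower bounds were later obtained for the sign-rank [10] and the Littlestone dimension [11]. Neither gives a lower bound on the VC dimension, and to our knowledge the conjecture has remained open. In Section 3 we prove it for each fixed $\gamma\in(0,1)$, with the lower bound $c_\gamma n/\log n$ for large $n$.

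For Example 2, it is known that empirical risk minimization can be suboptimal when $p>2$ [7], and that uniform convergence can fail to explain particular algorithms [12]. Those results concern a given hypothesis space or algorithm. In Section 4 we construct, for each $p>2$, a kernel for which no universal hypothesis improves on $m^{-1/p}$ in the worst case, in the sense made precise in Section 2. For this kernel, any sample independent least square scheme with a faster worst-case rate must overfit: its expected sample error is at least of order $m^{-1/p}$ for some distribution. The construction uses a theorem of Januszkiewicz and Świątkowski [13] from geometric group theory.

## 2. Error decomposition and capacity

### 2.1. Capacity of a function class

For a class $\mathcal F$, let $H(\mathcal F,\varepsilon)$ be the supremum, over finitely supported probability measures $\mu$, of the logarithm of the smallest size of an $\varepsilon$-net of $\mathcal F$ in $L^2_\mu$. Nets are subsets of $\mathcal F$. This is the *uniform entropy*, and

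$$J(\mathcal F,\delta)=\int_0^\delta\sqrt{H(\mathcal F,\varepsilon)}\,d\varepsilon$$

is the *entropy integral*.

A $\{\pm1\}$-valued class of VC dimension $d$ satisfies $H(\mathcal F,\varepsilon)\le Cd\log(4/\varepsilon)$ for $\varepsilon\le1$. Its convex hull has entropy at most $C_d\varepsilon^{-p_d}$ for some $p_d<2$. See [14, Section 2.6].

Points $x_1,\dots,x_q$ are *shattered with gap* $\varepsilon$ if there are levels $h_i$ such that, for every $I\subseteq\{1,\dots,q\}$, some $f\in\mathcal F$ has $f(x_i)\ge h_i+\varepsilon$ for $i\in I$ and $f(x_i)\le h_i$ for $i\notin I$. Let $v(\mathcal F,\varepsilon)$ be the largest such $q$. By a theorem of Rudelson and Vershynin [15, Theorem 1.3],

$$v(\mathcal F,\varepsilon)\le A\varepsilon^{-p}\ \ \forall\varepsilon>0\quad\Longrightarrow\quad H(\mathcal F,\varepsilon)\le C_{A,p}\,\varepsilon^{-p}\ \ \forall\varepsilon>0.\tag{2.1}$$

Their theorem assumes $v(\mathcal F,a\varepsilon)\le v(\mathcal F,\varepsilon)/2$ for some $a>1$. This is arranged by first taking the product of $\mathcal F$ with the class $\{f:0\le f(j)\le j^{-1/p}\}$ on a disjoint copy of $\mathbb N$.

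### 2.2. Error decomposition with a universal hypothesis

Consider the least square loss with $Y=[-1,1]$ and regression function $f_\rho$. Write

$$\Delta(f)=\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2_{L^2_{\rho_X}},\qquad\Delta_{\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho).$$

Given $\mathcal H_0$ and a penalty $\Omega_0:\mathcal H_0\to\mathbb R_+$, the decomposition in [1] bounds $\Delta(f_{\mathbf z})$ by a sample error, a hypothesis error $\mathcal P$, and the approximation error

$$\mathcal D_0=\inf_{f\in\mathcal H_0}\{\Delta(f)+\lambda\Omega_0(f)\}.$$

The sample error has mean $\mathrm E[\mathcal E(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_{\mathbf z})]=\mathrm E[\Delta(f_{\mathbf z})-\Delta_{\mathbf z}(f_{\mathbf z})]$. The hypothesis error has mean $\mathrm E[\Delta_{\mathbf z}(f_{\mathbf z})+\lambda\Omega_{\mathbf z}(f_{\mathbf z})]-\mathcal D_0$.

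The sample error is estimated uniformly over $\mathcal H_0$. To allow for localization in both the risk and the penalty, we define the *uniform sample error* as

$$\mathcal S_0=\mathrm E\sup_{f\in\mathcal H_0}\Big\{\Delta(f)-\Delta_{\mathbf z}(f)-\tfrac12\big(\Delta(f)+\lambda\Omega_0(f)\big)\Big\}.$$

If $\Omega_0\le\Omega_{\mathbf z}$ on $\mathcal H_{\mathbf z}$, taking $f=f_{\mathbf z}$ gives

$$\tfrac12\mathrm E\big[\Delta(f_{\mathbf z})+\lambda\Omega_0(f_{\mathbf z})\big]\le\mathcal S_0+\mathrm E\mathcal P+\mathcal D_0.\tag{2.2}$$

**Definition 1.** For a class $\mathcal F$ of regression functions, set

$$U_m(\mathcal F)=\inf_{\mathcal H_0,\Omega_0,\lambda}\ \sup_{\rho:\,f_\rho\in\mathcal F}(\mathcal S_0+\mathcal D_0).$$

The infimum runs over all classes of real functions on $X$, all penalties and all $\lambda\ge0$. They may depend on $m$.

Thus $U_m(\mathcal F)$ is the best right-hand side of (2.2) when the hypothesis error is replaced by zero.

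## 3. Universal hypotheses for large margin classification

Let $\mathcal M^n_\gamma$ be the set of finitely supported distributions on $S^{n-1}\times\{\pm1\}$ with margin $\gamma$. For $[-1,1]$-valued functions the hinge loss is $1-yh(x)$.

**Theorem 2.** *For every $\gamma\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\mathcal H_0$ be a class of functions $S^{n-1}\to[-1,1]$ such that*

$$\inf_{h\in\mathcal H_0}\int(1-yh(x))\,d\rho=0\qquad\forall\rho\in\mathcal M^n_\gamma.\tag{3.1}$$

*Then $H(\mathcal H_0,\delta)\ge cn$ for every $\delta>0$ with $J(\mathcal H_0,\delta)\le c$.*

To prove it, we move a Gaussian cloud of inputs towards the normal vector $w$ in small steps. On the current cloud, the hypothesis responsible for $w$ is nearly determined by one of $e^{H(\mathcal H_0,\delta)}$ net elements. We remove the part of each step that this net element predicts. The average value of the hypothesis then hardly changes. If the net is small, the correction costs little relative entropy, so the cloud still arrives near $w$.

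### 3.1. A Gaussian coupling

Measuring a change of drift by relative entropy is a classical device of Föllmer, see [16]. Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^n$. We use the variational inequality

$$\int\varphi\,dP\le\mathrm{KL}(P\|Q)+\log\int e^\varphi dQ\tag{3.2}$$

and, for $L$-Lipschitz $\varphi$, its consequence

$$\int\varphi\,dP\le\int\varphi\,d\Gamma+L\sqrt{2\,\mathrm{KL}(P\|\Gamma)},\tag{3.3}$$

see [17]. In particular, the mean $b$ of $P$ satisfies $|b|^2\le2\,\mathrm{KL}(P\|\Gamma)$.

For $0<T<1$, let $Q$ be the law of a jointly Gaussian pair $(w,x)$ with both marginals $\Gamma$ and $\mathrm E\,xw^\top=TI$.

**Lemma 3.** *Let $\mathcal U$ be a countable class of odd Borel functions $\mathbb R^n\to[-1,1]$, and let $w\mapsto u_w\in\mathcal U$ be measurable. Let $H\ge0$ be nonincreasing. Assume that $\mathcal U$ has a $2\varepsilon$-net in $L^2_\mu$ of size at most $e^{H(\varepsilon)}$ for every Gaussian measure $\mu$ and every $\varepsilon>0$. There is an absolute constant $c_0>0$ such that, if*

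$$J:=\int_0^\delta\sqrt{H(\varepsilon)}\,d\varepsilon\le c_0(1-T)^{3/2},$$

*then some law $P$ of $(w,x)$ satisfies*

$$\mathrm{KL}(P\|Q)\le\frac{H(\delta)}{1-T},\qquad\mathrm E_P\,u_w(x)\le\frac12.$$

**Proof.** Put $k=H(\delta)$, so that $\delta\sqrt k\le J$. Fix a large integer $M$ and set

$$\eta=T/M,\qquad s_j=1-j\eta,\qquad\sigma_j^2=\eta s_{j+1}/s_j.$$

Let $w,g_0,\dots,g_M$ be independent with law $\Gamma$.

*Step 1: the two processes.* Define $a_0=0$ and

$$r_j=\frac{w-a_j}{\sqrt{s_j}},\qquad a_{j+1}=a_j+\frac{\eta}{\sqrt{s_j}}\,r_j+\sigma_jg_j,\qquad x=a_M+\sqrt{1-T}\,g_M.\tag{3.4}$$

These are the transitions of a Brownian bridge: $a_j$ is the position at time $j\eta$ of a Brownian motion whose position at time $1$ is $w$. Hence $(w,x)$ has law $Q$, and $r_j$ has law $\Gamma$ and is independent of $a_j$. We also write $Q$ for the law of this process.

Let $\tau_j=1-T+\sum_{i=j}^{M-1}\sigma_i^2$, and let $\mu_{j,a}$ be the Gaussian measure with mean $a$ and covariance $\tau_jI$. For each $(j,a)$ choose a $2\delta$-net of $\mathcal U$ in $L^2_{\mu_{j,a}}$ of size at most $e^k$. Let $v_j$ be an element of the net for $(j,a_j)$ nearest to $u_w$. Taking the first admissible choice in fixed enumerations makes $v_j$ a measurable function of $(w,a_j)$.

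Define $P$ inductively by replacing the middle equation in (3.4) with

$$a_{j+1}=a_j+\frac{\eta}{\sqrt{s_j}}(r_j-b_j)+\sigma_jg_j,\qquad b_j=\mathrm E_P[r_j\mid a_j,v_j].$$

This is well defined, since $b_j$ uses only the law of $(w,a_j)$. Expectations below are under $P$.

*Step 2: the relative entropy.* Let $D_j$ be the relative entropy of the law of $(w,a_j)$ under $P$ with respect to its law under $Q$. Then $D_0=0$, and the chain rule gives

$$\mathrm E\,\mathrm{KL}(P_{r_j|a_j}\|\Gamma)\le D_j.\tag{3.5}$$

Conditioning also on $v_j$ increases the left-hand side by the conditional mutual information $I(r_j;v_j\mid a_j)$. This is at most $k$, because $v_j$ takes at most $e^k$ values given $a_j$. Therefore $\mathrm E|b_j|^2\le2(D_j+k)$.

The two transition laws are Gaussians with the same covariance. By the chain rule and the data processing inequality,

$$D_{j+1}\le D_j+\frac{\eta^2\,\mathrm E|b_j|^2}{2s_j\sigma_j^2}\le D_j+\frac{\eta}{s_{j+1}}(D_j+k).$$

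So $D_{j+1}+k\le(D_j+k)s_j/s_{j+1}$, and

$$D_j+k\le\frac{k}{s_j}\le\frac k{1-T}.\tag{3.6}$$

The step from $a_M$ to $x$ is the same in both processes. This proves the first conclusion.

*Step 3: the mean of the hypothesis.* Put

$$\Phi_j(u,a)=\int u\,d\mu_{j,a},\qquad F_j=\mathrm E\,\Phi_j(u_w,a_j).$$

Then $F_0=0$ by oddness, and $F_M=\mathrm E\,u_w(x)$. Since $\tau_j=\tau_{j+1}+\sigma_j^2$, integrating out $g_j$ gives

$$F_{j+1}=\mathrm E\,\Phi_j\Big(u_w,\ a_j+\frac\eta{\sqrt{s_j}}(r_j-b_j)\Big).$$

For $|u|\le1$, the Hessian of $\Phi_j(u,\cdot)$ has operator norm at most $2/\tau_j$. By (3.2) with $\varphi=|r_j|^2/4$,

$$\mathrm E|r_j-b_j|^2\le\mathrm E|r_j|^2\le4D_j+2n.$$

Taylor's formula and (3.6) thus yield

$$F_{j+1}-F_j\le\frac\eta{\sqrt{s_j}}\,\mathrm E\langle\nabla\Phi_j(u_w,a_j),r_j-b_j\rangle+C_{n,k,T}\,\eta^2.\tag{3.7}$$

By the definition of $b_j$, we have $\mathrm E\langle\nabla\Phi_j(v_j,a_j),r_j-b_j\rangle=0$. We may therefore replace $u_w$ by $u_w-v_j$ in (3.7). Consider the seminorm

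$$\|r\|_{j,a}=\sup\Big\{\langle\nabla\Phi_j(u-u',a),r\rangle:\ u,u'\in\mathcal U,\ \|u-u'\|_{L^2_{\mu_{j,a}}}\le2\delta\Big\}.$$

The expectation in (3.7) is at most $\mathrm E\|r_j\|_{j,a_j}+\mathrm E\|b_j\|_{j,a_j}$. By Jensen's inequality this is at most $2\mathrm E\|r_j\|_{j,a_j}$.

Since $\nabla\Phi_j(u,a)=\tau_j^{-1/2}\int u(a+\sqrt{\tau_j}g)\,g\,d\Gamma(g)$, Bessel's inequality gives

$$|\nabla\Phi_j(u-u',a)|\le(1-T)^{-1/2}\|u-u'\|_{L^2_{\mu_{j,a}}}.$$

Consequently $\|\cdot\|_{j,a}$ is $2\delta(1-T)^{-1/2}$-Lipschitz. Dudley's bound for the modulus of continuity of a Gaussian process [14, Corollary 2.2.8] shows that its mean under $\Gamma$ is at most $CJ(1-T)^{-1/2}$. Apply (3.3) conditionally on $a_j$, followed by (3.5) and (3.6):

$$\mathrm E\|r_j\|_{j,a_j}\le\frac{CJ}{\sqrt{1-T}}+\frac{2\delta\sqrt{2k}}{1-T}\le\frac{C'J}{1-T}.$$

Summing (3.7) over $j$, we obtain

$$F_M\le2C'J(1-T)^{-3/2}+C_{n,k,T}\,\eta.$$

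This is at most $1/2$ if $c_0=1/(8C')$ and $M$ is large. ■

**Proof of Theorem 2.** Fix $\gamma<\gamma'<T<1$, depending only on $\gamma$. Choose a Borel map $\pi:\mathbb R^n\to S^{n-1}$ with finite range such that $|\pi(x)-x/|x||\le\gamma'-\gamma$ for $x\ne0$. To $h\in\mathcal H_0$ associate the odd function

$$u^h(x)=\tfrac12\big(h(\pi(x))-h(\pi(-x))\big).$$

These functions lie in a finite dimensional space. Let $\mathcal U$ be a countable uniformly dense subset of them.

For any probability measure $\mu$, convexity gives $\|u^h-u^{h'}\|_{L^2_\mu}\le\|h-h'\|_{L^2_{\mu'}}$, where $\mu'$ is the image under $\pi$ of the symmetrization of $\mu$. So $\mathcal U$ satisfies the net assumption of Lemma 3 with $H=H(\mathcal H_0,\cdot)$.

Under $Q$, the averages $|w|^2/n$, $|x|^2/n$ and $\langle w,x\rangle/n$ have means $1$, $1$ and $T$. By Chernoff's bound, the event $B=\{\langle w,x\rangle<\gamma'|w||x|\}$ has probability at most $e^{-\kappa n}$ for large $n$, with $\kappa=\kappa(\gamma)>0$.

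Fix $w\ne0$. Draw $x$ from $Q(\cdot\mid w,B^c)$ and an independent fair sign $y$. The law of $(\pi(yx),y)$ belongs to $\mathcal M_\gamma^n$, and the hinge risk of $h$ under this law is the mean of $1-u^h(x)$. By (3.1) we can take $u_w$ to be the first element of $\mathcal U$ with

$$\mathrm E_Q[1-u_w(x)\mid w,B^c]\le e^{-\kappa n}.$$

Then $\psi=(1-u_w(x))/2$ takes values in $[0,1]$ and satisfies $\mathrm E_Q\psi\le\frac32e^{-\kappa n}$.

Suppose that $J(\mathcal H_0,\delta)\le c_0(1-T)^{3/2}$. Lemma 3 provides a law $P$ with $\mathrm E_P\psi\ge1/4$. Use (3.2) with $\varphi=\kappa n\psi$, together with $e^{\kappa n\psi}\le1+e^{\kappa n}\psi$. We get

$$\frac{\kappa n}4\le\frac{H(\mathcal H_0,\delta)}{1-T}+\log\frac52.$$

The conclusion follows. ■

### 3.2. Consequences for learning algorithms

**Theorem 4.** *Let $0<\gamma<1$, and let $\mathcal C$ be a class of functions $S^{n-1}\to\{\pm1\}$ of VC dimension $d$.*

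(a) *Suppose that for every $\rho\in\mathcal M^n_\gamma$ the class $\mathcal C$ contains classifiers with arbitrarily small error. Then $d\ge c_\gamma n/\log n$ for $n\ge n_1(\gamma)$.*

(b) *Let $0<\beta\le1$. Suppose only that for every $\rho\in\mathcal M^n_\gamma$ the class $\mathcal C$ contains a classifier with error at most $(1-\beta)/2$. If $d$ is finite, then $n$ is bounded by a function of $d$, $\beta$ and $\gamma$.*

**Proof.** (a) We may assume $d\le n$. The hinge risk of a classifier is twice its error, so (3.1) holds. With $\delta=1/n$, the entropy bound of Section 2.1 gives $J(\mathcal C,\delta)\le C\sqrt{\log(4n)/n}$, which tends to zero. Theorem 2 then yields $cn\le Cd\log(4n)$.

(b) Let $\rho\in\mathcal M_\gamma^n$. Every distribution on the support of $\rho$ also belongs to $\mathcal M_\gamma^n$. By the minimax theorem for finite games, some convex combination $f$ of members of $\mathcal C$ has $yf(x)\ge\beta$ on this support.

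Hence the functions $f/\beta$ with $f\in\operatorname{conv}\mathcal C$, truncated to $[-1,1]$, satisfy (3.1). Their entropy is at most $C_d(\beta\varepsilon)^{-p_d}$ with $p_d<2$. So their entropy integral is at most $c$ for some $\delta=\delta(d,\beta,\gamma)$. Theorem 2 gives $n<n_0$ or $cn\le C_d(\beta\delta)^{-p_d}$. ■

If an algorithm is consistent for distributions with margin $\gamma$, the set of all its possible outputs satisfies the assumption of (a). So does any class that labels every finite sample with margin $\gamma$ correctly, which is called a disambiguation in [9]. This proves the conjecture of [9]. Example 1 shows that only the factor $\log n$ can be improved in the dependence on $n$. Part (b) extends the qualitative conclusion to weak learners, even at a single sample size.

**Remark 1.** On the unit sphere of an infinite dimensional Hilbert space, every $[-1,1]$-valued class satisfying the analogue of (3.1) has an infinite entropy integral. Otherwise we could choose $\delta$ with $J(\mathcal H_0,\delta)\le c$ and restrict to subspaces, obtaining $H(\mathcal H_0,\delta)\ge cn$ for all large $n$. The truncations of $\langle w,\cdot\rangle/\gamma$, $|w|\le1$, satisfy (3.1) and have entropy $O(\varepsilon^{-2})$ by Sudakov's inequality. Thus no other universal hypothesis lowers this exponent.

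## 4. Universal hypotheses for regression with general kernels

We return to the least square loss. For an algorithm $\mathbf z\mapsto f_{\mathbf z}$, let

$$W_m(\rho)=\max\big\{\mathrm E\,\Delta(f_{\mathbf z}),\ \mathrm E[\mathcal E(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_{\mathbf z})]\big\}$$

be the larger of its expected excess risk and its expected sample error. The following upper bounds are essentially known, cf. [6]. We include them for comparison.

**Proposition 5.** *Let $X$ be countable and $p>2$. Let $\mathcal F$ be a class of functions $X\to[-1,1]$ with $H(\mathcal F,\varepsilon)\le A\varepsilon^{-p}$ for all $\varepsilon>0$. Then $U_m(\mathcal F)\le Cm^{-1/p}$. Moreover, some scheme (1.1) satisfies $W_m(\rho)\le Cm^{-2/(2+p)}$ whenever $f_\rho\in\mathcal F$. Here $C=C(A,p)$.*

**Proof.** By the truncated Dudley integral, the Rademacher average of $\mathcal F$ on any $m$ points is at most

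$$C\inf_{\alpha>0}\Big\{\alpha+m^{-1/2}\int_\alpha^\infty\sqrt{A\varepsilon^{-p}}\,d\varepsilon\Big\}\le C'm^{-1/p}.\tag{4.1}$$

Take $\mathcal H_0=\mathcal F$ and $\Omega_0=0$. Symmetrization and contraction give the first claim.

For the second, put $\varepsilon=m^{-1/(2+p)}$ and $\lambda=0$. Let $\mathcal H_{\mathbf z}$ be a smallest $\varepsilon$-net of $\mathcal F$ in the empirical $L^2$ norm $\|\cdot\|_{\mathbf x}$, chosen from the inputs $\mathbf x$ alone. Hoeffding's lemma gives, for each $f\in\mathcal H_{\mathbf z}$,

$$\mathrm E\Big[\exp\Big(\tfrac m4\big(\tfrac12\|f-f_\rho\|_{\mathbf x}^2-\Delta_{\mathbf z}(f)\big)\Big)\,\Big|\,\mathbf x\Big]\le1.$$

Summing over the net and using Jensen's inequality, we get

$$\mathrm E\big[\tfrac12\|f_{\mathbf z}-f_\rho\|^2_{\mathbf x}-\Delta_{\mathbf z}(f_{\mathbf z})\big]\le4A\varepsilon^2.$$

Comparison with the net element nearest to $f_\rho$ gives $\mathrm E\Delta_{\mathbf z}(f_{\mathbf z})\le\varepsilon^2$. So both $\mathrm E\|f_{\mathbf z}-f_\rho\|_{\mathbf x}^2$ and $-\mathrm E\Delta_{\mathbf z}(f_{\mathbf z})$ are at most $C\varepsilon^2$.

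By [18, Theorem 11.2], the probability that $\Delta(f)^{1/2}>2\|f-f_\rho\|_{\mathbf x}+t$ for some $f\in\mathcal F$ is at most $3\exp(H(\mathcal F,ct)-cmt^2)$. Integrating this tail bound gives $\mathrm E\Delta(f_{\mathbf z})\le C\varepsilon^2$, and the second claim follows. ■

In the next theorem a scheme may output any function of the sample that minimizes (1.1) up to $1/m$. Thus exact minimizers need not exist.

**Theorem 6.** *For every $p>2$ there are a countable compact metric space $X$, a continuous symmetric kernel $K$ on $X$, and constants $A,c,m_0>0$ such that $H(B_K,\varepsilon)\le A\varepsilon^{-p}$ for all $\varepsilon>0$ and the following hold for $m\ge m_0$.*

(a) *For every sample independent least square scheme there is a distribution $\rho$, with $f_\rho=K(t,\cdot)$ for some $t\in X$, such that $W_m(\rho)\ge cm^{-1/p}$.*

(b) $U_m(B_K)\ge cm^{-1/p}$.

### 4.1. Construction of the kernel

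By [13, Corollary 19.2], finite $k$-large simplicial pseudomanifolds exist in every dimension and for every $k\ge6$. In terms of their graphs this says the following. For all integers $N\ge2$ and $k\ge4$ there is a finite graph in which:

- the largest cliques, called *facets*, have $N$ vertices;
- any $N-1$ vertices of a facet lie in exactly two facets;
- no induced cycle has length between $4$ and $k$.

For even $N$ put

$$R=N^{-1/p},\qquad L=\lfloor R^{-1/2}/14\rfloor,\qquad k=(N+1)^2L.$$

We consider only those $N$ for which $L\ge4$. Let $G_N$ be such a graph, with path distance $d$. Let $X$ be the one-point compactification of the discrete union of two copies of each $G_N$. Define

$$K(t,x)=R\,(L-d(t,x))_+$$

if $t$ and $x$ lie in the same copy of $G_N$, and $K(t,x)=0$ otherwise. Since $RL\to0$ as $N\to\infty$, the kernel is continuous.

The next proof adapts the argument of [19], which obtains clique minors from sets shattered by balls.

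**Lemma 7.** *There holds $H(B_K,\varepsilon)\le A\varepsilon^{-p}$ for all $\varepsilon>0$, with $A=A(p)$.*

**Proof.** Suppose that the functions $(L-d(t,\cdot))_+$ on $G_N$ realize all nonempty patterns on $x_1,\dots,x_q$, with gap $s>0$ and levels $h_i\ge0$, where $3\le q\le N+1$. We claim that $q\le N$ and $s\le2$.

Let $t_I$ realize the pattern $I$. For $|I|\in\{1,2\}$ and $i\in I$, choose a shortest path $P_{I,i}$ from $t_I$ to $x_i$. It has at most $L$ vertices. The subgraph $V$ induced by these $q^2$ paths is connected and has at most $k$ vertices. Hence it is chordal, that is, it has no induced cycle of length at least $4$.

Let $d_V$ be the distance in $V$, and put $\psi_i(v)=d_V(v,x_i)-L+h_i$. Then $\psi_i(t_I)\le-s$ for $i\in I$, and $\psi_l(t_I)\ge0$ for $l\notin I$. Along $P_{I,i}$ the function $\psi_i$ falls by one at each step, while $\psi_l$ falls by at most one. Therefore

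$$\psi_l(v)\ge\psi_i(v)+s\qquad\text{for }v\in P_{I,i},\ l\notin I.\tag{4.2}$$

Let $V_i$ consist of the vertices $v$ at which $i$ is the smallest index minimizing $\psi_i(v)$. By (4.2) with $I=\{i\}$, we have $x_i\in V_i$. A step towards $x_i$ along a shortest path in $V$ does not leave $V_i$, so $V_i$ is connected. By (4.2) with $I=\{i,j\}$, the points $x_i$ and $x_j$ are joined inside $V_i\cup V_j$. So there is an edge between $V_i$ and $V_j$.

A chordal graph is the intersection graph of subtrees $T_v$ of a tree [20]. The sets $\bigcup_{v\in V_i}T_v$ are pairwise intersecting subtrees, so they have a common node. Thus there is a clique $w_1,\dots,w_q$ with $w_i\in V_i$, which gives $q\le N$. Now $w_1$ lies on some $P_{I,i}$. Choose $l\notin I$. By (4.2),

$$s\le\psi_l(w_1)-\psi_i(w_1)\le\psi_l(w_l)-\psi_i(w_l)+2\le2.$$

This proves the claim.

If the class $\{K(t,\cdot):t\in X\}$ shatters a set, the levels are nonnegative. The set, and the centers realizing its nonempty patterns, therefore lie in one copy of one $G_N$. By the claim, a set of at least three points shattered with gap $\varepsilon$ has at most $N$ points, and $\varepsilon\le2N^{-1/p}$. Since $0\le K\le1/2$, this class satisfies $v(\cdot,\varepsilon)\le(2/\varepsilon)^p$ for all $\varepsilon>0$.

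By (2.1) and (4.1), its Rademacher averages on $q$ points are $O(q^{-1/p})$. The same holds for its closed absolutely convex hull, which contains $B_K$. A class that shatters $q$ points with gap $\varepsilon$ has Rademacher average at least $\varepsilon/2$ on them. Hence $v(B_K,\varepsilon)\le C\varepsilon^{-p}$, and (2.1) completes the proof. ■

An ordered facet $\omega=(v_1,\dots,v_N)$ extends to a sequence. Let $v_{j+N}$ be the unique vertex other than $v_j$ that forms a facet with

$$S_j=\{v_{j+1},\dots,v_{j+N-1}\}.$$

The *shift* $(v_1,\dots,v_N)\mapsto(v_2,\dots,v_{N+1})$ is a bijection of the ordered facets, so it preserves their uniform distribution. The next lemma shows that the sequence moves away from its starting point.

**Lemma 8.** *If $LN<j\le(L+1)N$, then $d(v_1,v_j)\ge L$.*

**Proof.** We first show that every walk from $v_i$ to $v_{i+N}$ with at most $k-2$ edges meets $S_i$. Otherwise take a shortest such walk avoiding $S_i$. It is an induced path with at least one edge. Each vertex of $S_i$ is adjacent to both ends. It is then adjacent to the whole path, or there would be an induced cycle of length between $4$ and $k$. So $S_i$ and an edge of the path form a clique of size $N+1$, a contradiction.

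Next, $v_1,\dots,v_{(L+1)N}$ are distinct. If not, choose $a<b$ with $v_a=v_b$ and $b-a$ minimal. Then $b>a+N$. By minimality the walk $v_{a+N},\dots,v_b$ avoids $S_a$, contradicting the first paragraph.

Finally, suppose that a path $P$ from $v_1$ to $v_j$ has fewer than $L$ edges. Let $i\in\{1,1+N,\dots,1+(L-1)N\}$. Follow $v_i,v_{i-1},\dots,v_1$, then $P$, and then $v_j,v_{j-1},\dots,v_{i+N}$. This walk has at most $(L+1)N+L\le k-2$ edges, so it meets $S_i$. By distinctness it does so at an interior vertex of $P$. These $L$ sets $S_i$ are disjoint, so $P$ has at least $L$ interior vertices, which is impossible. ■

### 4.2. Accurate hypotheses fit the noise of other samples

Given a large $m$, take the even number $N\in\{m,m+1\}$ and work in the two copies of $G_N$. Put $a=RL$, so that

$$\sqrt R/28\le a\le\sqrt R/14.$$

For an ordered facet $\omega$, let $f_\omega=K(v_1,\cdot)$. Cut the beginning of its sequence into consecutive blocks $A_0,\dots,A_{2L}$ of length $N/2$. Each $A_l\cup A_{l+1}$ is a facet. By the definition of $K$ and Lemma 8,

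$$0\le f_\omega\le a,\qquad f_\omega\ge a-R\ \text{ on }A_0,\qquad f_\omega=0\ \text{ on }A_{2L}.\tag{4.3}$$

Let $\nu$ be the law of the first vertex of an ordered facet drawn uniformly from both copies. For a facet $Q$ in the copy not containing $\omega$, define $\rho_{\omega,Q}$ as the equal mixture of four types of points:

1. $x$ is uniform on $A_0\cup A_{2L}$, and $y=f_\omega(x)$.
2. $l$ is uniform on $\{0,\dots,2L-1\}$, $x$ is uniform on $A_l\cup A_{l+1}$, and $y=f_\omega(x)$.
3. $x$ has law $\nu$, and $y=f_\omega(x)$.
4. $x$ is uniform on $Q$, and $y$ is an independent fair sign.

Since $f_\omega$ vanishes on $Q$, it is the regression function of $\rho_{\omega,Q}$.

Draw $(\omega,Q)$ uniformly, put $\rho=\rho_{\omega,Q}$, and draw $\mathbf z$ from $\rho^m$. The expectations in the next result include the choice of $\rho$.

**Proposition 9.** *There is a coupling of $(\rho,\mathbf z)$ with a pair $(\rho',\mathbf z')$ of the same law such that, for every map $\mathbf z\mapsto f_{\mathbf z}$,*

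$$\mathrm E\,\Delta(f_{\mathbf z})\le\frac{a^2}{256}\quad\Longrightarrow\quad\mathrm E\big[\mathcal E_{\mathbf z'}(f_{\mathbf z})-\mathcal E_{\mathbf z'}(f_{\rho'})\big]\le-\frac R{64}.$$

**Proof.** *The coupling.* First draw $(\omega',Q')$ and $\mathbf z'$, recording the types of the sample points. For $x\in Q'$, let $s(x)$ be the sum of the labels of the type 4 points at $x$. Order $Q'$ so that $N/2$ vertices with the largest values of $s$ come first. Break ties at random, and order each half uniformly at random. Call the result $\omega^*$.

Draw an independent uniform $l\in\{0,\dots,2L-1\}$. Let $\omega$ be the ordered facet that becomes $\omega^*$ after $lN/2$ shifts. The two halves of $\omega^*$ are then the blocks $A_l$ and $A_{l+1}$ of $\omega$. Finally draw $Q$ and $\mathbf z$ given $\omega$, with fresh randomness.

To see the law of $\omega$, give $Q'$ an auxiliary uniform order and generate the type 4 points by their positions in that order. The sorting permutation depends only on these positional data and on independent randomness. Permuting or shifting a uniform ordered facet leaves it uniform. Hence, given its copy, $\omega$ is uniform. It is also independent of the collection consisting of $l$, $\omega'$, the types, the points of types 1–3, and the type 4 data recorded by position in $\omega^*$. In particular $(\rho,\mathbf z)$ and $(\rho',\mathbf z')$ have the same law.

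Write $h=f_{\mathbf z}$ and $e=\mathrm E\Delta(h)$. Given $\omega$, the function $h$ is independent of $l$, $\omega'$ and $\mathbf z'$ with its types. Only type 4 points carry noise, so

$$\mathcal E_{\mathbf z'}(h)-\mathcal E_{\mathbf z'}(f_{\omega'})=\frac1m\sum_{i=1}^m(h-f_{\omega'})^2(x_i')-\frac2m\sum_{x\in Q'}s(x)h(x).\tag{4.4}$$

*The quadratic term.* Condition on $\omega$. An input of $\mathbf z'$ of type 1 or 2 has law at most $2\nu$, and one of type 3 has law $\nu$. Given also $l$, the expected number of type 4 inputs at a vertex is constant on $A_l$ and constant on $A_{l+1}$. Their expected empirical measure is therefore at most twice the type 2 part of $\rho_X$.

Altogether, the expected empirical measure of the inputs of $\mathbf z'$ is at most $5\rho_X$. Since $|f_\omega-f_{\omega'}|\le a$, the first term of (4.4) has mean at most

$$10e+2a^2\le3a^2\le R/64.$$

*The linear term.* Changing the signs of all type 4 labels exchanges the two halves. So, given $(\omega,l)$, the mean of $s(x)$ equals a constant $\mu$ on $A_l$ and $-\mu$ on $A_{l+1}$.

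To bound $\mu$, split $Q'$ into $N/2$ pairs in advance. The sorted split has a difference of sums at least as large as the split that puts the larger value of each pair in the first half. Within a pair, the values of $s$ differ by one if exactly one type 4 point falls in that pair. As $m\le N$,

$$N\mu\ge\frac N2\cdot\frac m{2N}\Big(1-\frac1{2N}\Big)^{m-1}\ge\frac m8.$$

Let $\bar h(A)$ be the average of $h$ over $A$. Averaging over $l$ gives a telescoping sum:

$$\mathrm E\sum_{x\in Q'}s(x)h(x)=\frac{N\mu}{2}\,\mathrm E\big[\bar h(A_l)-\bar h(A_{l+1})\big]=\frac{N\mu}{4L}\,\mathrm E\big[\bar h(A_0)-\bar h(A_{2L})\big].$$

Type 1 puts mass $1/8$ uniformly on each of $A_0$ and $A_{2L}$. By (4.3), the Schwarz inequality and $L\ge4$, the last expectation is at least

$$a-R-4\sqrt e\ge a/2.$$

The term subtracted in (4.4) thus has mean at least $a/(32L)=R/32$. Combining the two estimates proves the claim. ■

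**Proof of Theorem 6.** The entropy bound is Lemma 7.

(a) Let $f_{\mathbf z}$ come from a sample independent scheme with hypothesis space $\mathcal H$ and penalty $\Omega$, and use the coupling above. If $\mathrm E\Delta(f_{\mathbf z})>a^2/256$, then some $\rho_{\omega,Q}$ has $W_m\ge cR$.

Otherwise Proposition 9 applies. Since $f_{\mathbf z}$ belongs to the hypothesis space used for $\mathbf z'$,

$$\mathcal E_{\mathbf z'}(f_{\mathbf z'})+\lambda\Omega(f_{\mathbf z'})\le\mathcal E_{\mathbf z'}(f_{\mathbf z})+\lambda\Omega(f_{\mathbf z})+\frac1m.$$

The two penalties have the same mean, which is finite because only finitely many samples occur. Hence

$$\mathrm E\Delta_{\mathbf z}(f_{\mathbf z})\le-\frac R{64}+\frac1m.$$

As $\Delta\ge0$, the mean sample error is at least $R/128$ for large $m$. Again some $\rho_{\omega,Q}$ has $W_m\ge cR$. Since $R\ge(m+1)^{-1/p}$, this proves (a).

(b) Suppose that $(\mathcal H_0,\Omega_0,\lambda)$ satisfies $\mathcal S_0+\mathcal D_0\le u$ whenever $f_\rho\in B_K$. Run the sample independent scheme defined by this triple. Its hypothesis error has mean at most $1/m$, so (2.2) gives

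$$\mathrm E[\Delta(f_{\mathbf z})+\lambda\Omega_0(f_{\mathbf z})]\le2u+2/m.$$

By the definition of $\mathcal S_0$, its mean sample error is at most $\mathcal S_0+u+1/m\le2u+1/m$. Thus $W_m(\rho)\le2u+2/m$ for all these $\rho$. Part (a) now implies (b), after adjusting $c$ and $m_0$. ■

**Remark 2.** Theorem 6 and Proposition 5 show that $U_m(B_K)$ has exact order $m^{-1/p}$ for our kernel. When the entropy exponent satisfies $p<2$, localization [21] with $\mathcal H_0=\mathcal F$ already gives $m^{-2/(2+p)}$. For a Mercer kernel, $B_K$ lies in a ball of the reproducing kernel Hilbert space, so $U_m(B_K)=O(m^{-1/2})$. The kernel in Theorem 6 is therefore necessarily indefinite.

## 5. Conclusions and discussions

Wu and Zhou asked how much is lost by passing from sample dependent hypothesis spaces to one fixed class. We found two settings where a loss remains for every choice of that class. For halfspaces with a fixed margin, the class must have VC dimension nearly linear in the ambient dimension, although the learning rate is dimension free. For bounded regression under uniform entropy $O(\varepsilon^{-p})$ with $p>2$, the worst-case exponent of $U_m$ is $1/p$, although the exponent $2/(2+p)$ is attainable.

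The results have limits. Theorem 4 leaves a factor $\log n$, and its constant degenerates as $\gamma\to1$. It does not conflict with dimension free margin bounds, which use real-valued classes with entropy exponent $2$.

Theorem 6 concerns a specially constructed kernel and distributions that vary with $m$. It bounds the larger of the excess risk and the sample error, and it does not assert that every sample independent scheme has a large excess risk. A scheme of that kind with worst-case excess risk $o(m^{-1/p})$ must have, on some distribution, an expected training error below the Bayes risk by at least a constant times $m^{-1/p}$. Its rate cannot be obtained by bounding the sample error and the approximation error separately.

## References

[1] Q. Wu, D.X. Zhou, Learning with sample dependent hypothesis spaces, Comput. Math. Appl. 56 (2008) 2896–2907.

[2] Q.W. Xiao, D.X. Zhou, Learning by nonsymmetric kernels with data dependent spaces and $\ell^1$-regularizer, Taiwanese J. Math. 14 (2010) 1821–1836.

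[3] L. Shi, Y.L. Feng, D.X. Zhou, Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces, Appl. Comput. Harmon. Anal. 31 (2011) 286–302.

[4] L. Shi, X. Huang, Y. Feng, J.A.K. Suykens, Sparse kernel regression with coefficient-based $\ell_q$-regularization, J. Machine Learning Res. 20 (161) (2019) 1–44.

[5] V. Vapnik, Statistical Learning Theory, John Wiley & Sons, 1998.

[6] A. Rakhlin, K. Sridharan, A.B. Tsybakov, Empirical entropy, minimax regret and minimax risk, Bernoulli 23 (2017) 789–824.

[7] L. Birgé, P. Massart, Rates of convergence for minimum contrast estimators, Probab. Theory Related Fields 97 (1993) 113–150.

[8] J. Shawe-Taylor, P.L. Bartlett, R.C. Williamson, M. Anthony, Structural risk minimization over data-dependent hierarchies, IEEE Trans. Inform. Theory 44 (1998) 1926–1940.

[9] N. Alon, S. Hanneke, R. Holzman, S. Moran, A theory of PAC learnability of partial concept classes, in: Proc. FOCS 2021; arXiv:2107.08444.

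[10] H. Hatami, K. Hosseini, X. Meng, A Borsuk–Ulam lower bound for sign-rank and its applications, in: Proc. STOC 2023.

[11] A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak, Borsuk–Ulam and replicable learning of large-margin halfspaces, 2025, preprint.

[12] V. Nagarajan, J.Z. Kolter, Uniform convergence may be unable to explain generalization in deep learning, in: Advances in Neural Information Processing Systems 32, 2019.

[13] T. Januszkiewicz, J. Świątkowski, Simplicial nonpositive curvature, Publ. Math. Inst. Hautes Études Sci. 104 (2006) 1–85.

[14] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[15] M. Rudelson, R. Vershynin, Combinatorics of random processes and sections of convex bodies, Ann. of Math. 164 (2006) 603–648.

[16] J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. Henri Poincaré Probab. Stat. 49 (2013) 885–899.

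[17] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[18] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.

[19] V. Chepoi, B. Estellon, Y. Vaxès, Covering planar graphs with a fixed number of balls, Discrete Comput. Geom. 37 (2007) 237–244.

[20] F. Gavril, The intersection graphs of subtrees in trees are exactly the chordal graphs, J. Combin. Theory Ser. B 16 (1974) 47–56.

[21] P.L. Bartlett, O. Bousquet, S. Mendelson, Local Rademacher complexities, Ann. Statist. 33 (2005) 1497–1537.
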